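\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pd}{\mathrm{PD}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\spn}{span}

\title{A local Meek theorem for unfaithful Gaussian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Greedy search over directed acyclic graphs (DAGs) rests on Meek's conjecture, proved by Chickering: if a distribution is faithful to a DAG $\cg$, then every DAG that fits it can be turned into $\cg$ by covered edge reversals and edge deletions. We extend this theorem to all nonsingular Gaussian distributions. We measure the failure of faithfulness by the \emph{defect}, the codimension in the DAG model of the set of distributions with the same conditional independencies as the given one. If $\cg$ and $\cH$ fit a distribution with defects $k$ and $\ell$, then $\cH$ can be turned into $\cg$, through fitting DAGs, by covered reversals and $O((k+\ell)^3)$ edge additions and deletions, all of which take place among at most $5(k+\ell)$ nodes. The bounds do not depend on the number of nodes or on their degrees. In particular, a sparsest fitting DAG differs from $\cg$ in $O(k^2)$ adjacencies, and this order is attained. We also treat near violations of faithfulness. For a fixed DAG and a prior with compact support and bounded density, the probability that a BIC-optimal DAG based on $N$ samples has wrong neighbors at $d$ or more nodes is at most $N^{-d/16+o(1)}$.
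\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for causal discovery walk through the space of directed acyclic graphs (DAGs), one edge at a time, in search of a sparse graph that fits the data. Their main justification is a conjecture of Meek \cite{meek}, proved by Chickering \cite{chickering02}. It says that when the distribution is faithful to the true DAG, every fitting DAG leads to the true one through edge deletions and reversals of covered edges. This explains both why the sparsest fitting DAG is the right target and why local moves can reach it.

Faithfulness fails on a union of hypersurfaces in the parameter space, and a large part of that space can lie close to these hypersurfaces \cite{uhler,lin}. Drton, Henckel, Hollering and Misra \cite{faithless} therefore asked how stable DAG models are under such failures. They studied which further independencies follow from a single violation, and when the resulting model is a union of DAG models. Their closing discussion raises the question of what this means for causal discovery. This is the question we take up, for any number of violations.

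The available answers mostly concern exact recovery. Without faithfulness, greedy equivalence search still finds an inclusion-minimal Gaussian model in the large sample limit \cite{chickeringmeek}. The sparsest permutation algorithm and its greedy versions recover the true equivalence class under assumptions which say, in effect, that the optimum is unique or that suitable paths to it exist \cite{raskutti,solus,lam}. On the negative side, one wrong answer from an independence oracle can destroy identifiability \cite{harviainen}. These results do not say how far from the truth one ends up when the assumptions fail. The closest geometric work is that of Evans \cite{evans}, who studies how two DAG models touch, and of Boege, Kahle, Kretschmer and R\"ottger \cite{double}, who bound the dimension of the intersection of a concentration graph model and a covariance graph model in terms of their common edges.

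We show that for nonsingular Gaussian distributions without latent variables, the Meek--Chickering theorem degrades gradually. We count violations by their codimension, which we call the defect. Our main result is that two DAGs fitting a distribution with defects $k$ and $\ell$ are joined by a path of fitting DAGs on which adjacencies change only among $5(k+\ell)$ nodes. When $k=0$, the path uses no edge additions, and we recover the Meek--Chickering theorem. Such locality is not visible in the independence statements themselves: on $n$ nodes, a violation of defect one can make $n-3$ adjacent pairs conditionally independent. Nevertheless, under defect $k$ a sparsest fitting DAG has the correct neighbors at all but $10k$ nodes. The number of wrong adjacencies is thus $O(k^2)$, and it can in fact be quadratic.

The path sorts one topological order into another by arc reversals. This device goes back to Shachter \cite{shachter}, and Pe\~na \cite{pena} used it in connection with Meek's conjecture. Our contribution is the control of its cost, which comes from two ways of reading the triangular factor of the concentration matrix. Its columns show that most nodes carry a subspace which is invariant along the whole path. Its rows show that the remaining changes are tied to the pivots of a linear system of rank $k$.

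Section~\ref{sec:prelim} collects background and two formulas. In Section~\ref{sec:defect} we define the defect and state the main theorem. Section~\ref{sec:regular} constructs the invariant subspaces, and Section~\ref{sec:path} contains the proof of the theorem and the quadratic lower bound. In Section~\ref{sec:near} we extend the bound on adjacencies to near violations. For a fixed DAG with parameters drawn from a bounded, compactly supported density, this yields error exponents for the Bayesian information criterion (BIC).

\section{Preliminaries}\label{sec:prelim}

In this section we fix notation and describe how conditional independence (CI) constraints depend on the parameters of a DAG model. We refer to \cite{lauritzen,sgs} for d-separation and other standard notions.

All DAGs have the same node set $V$ of size $n$, and $|\cg|$ is the number of edges of $\cg$. The Gaussian DAG model $\cm_\cg$ is the subset of the positive definite cone $\pd_n$ formed by the covariance matrices of the solutions to
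\[
X_j=\sum_{i\in\pa_\cg(j)}\lambda_{ij}X_i+\sqrt{\omega_j}\,\epsilon_j,\qquad j\in V,
\]
where $\omega_j>0$ and the $\epsilon_j=\epsilon_j^\cg$ are independent standard normal variables. We write this system as $\epsilon=UX$, so that $\Sigma^{-1}=U^TU$. The entries $U_{jj}>0$ and $U_{ji}$, $i\in\pa_\cg(j)$, serve as coordinates on $\cm_\cg$, which is a closed submanifold of $\pd_n$ of dimension $n+|\cg|$. We say that $\cg$ \emph{fits} $\Sigma$ if $\Sigma\in\cm_\cg$. If in addition every CI statement of $\Sigma$ is a d-separation in $\cg$, then $\Sigma$ is \emph{faithful} to $\cg$.

For $a,b\in S\subseteq V$, let $f^S_{ab}$ be the $(a,b)$ entry of $(\Sigma_{S,S})^{-1}$. For $a\ne b$ it vanishes exactly when $a\indep b\mid S\setminus\{a,b\}$. The \emph{minimal DAG} of $\Sigma$ for a total order on $V$ has an edge $a\to b$ whenever $a<b$ and $f^S_{ab}\neq0$ for $S=\{u:u\le b\}$. By uniqueness of the Cholesky factorization, a DAG for which this order is topological fits $\Sigma$ if and only if it contains the minimal DAG.

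Throughout, $\pi$ is a topological order of $\cg$ and $\tau$ is a topological order of a second DAG $\cH$. The model $\cm_\cH$ is the zero set of the functions $f^S_{ab}$, where $a,b$ are distinct and nonadjacent in $\cH$ and $S$ is the smallest initial segment of $\tau$ containing both. We call these the \emph{equations of $\cH$}, and $a,b$ their \emph{endpoints}. The equations of $\cg$ are defined in the same way from $\pi$.

An edge $y\to v$ is \emph{covered} if $\pa(v)=\pa(y)\cup\{y\}$. Reversing it gives a DAG with the same model \cite{chickering95}. The following is the result that we extend. It is not used in our proofs.

\begin{theorem}[Theorem 4, \cite{chickering02}]\label{thm:meek}
If every d-separation of $\cH$ holds in $\cg$, then $\cH$ can be turned into $\cg$ by covered edge reversals and edge deletions.
\end{theorem}

Given $\Sigma$, let $E$ be the span of the variables $X_v$, with covariance as the inner product. Put $E_S=\spn\{X_v:v\in S\}$, and let $P_S$ be the orthogonal projection onto $E_S$. The entries $c_v$ of $\Sigma^{-1}X$ form the basis dual to $(X_v)$, so $\langle\xi,c_v\rangle$ is the coefficient of $X_v$ in $\xi\in E$. The vectors $P_Sc_a$, $a\in S$, form the corresponding dual basis of $E_S$. Hence
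\begin{equation}\label{eq:f}
f^S_{ab}=\langle P_Sc_a,c_b\rangle .
\end{equation}
If $\cg$ fits $\Sigma$, then $(\epsilon_j)$ is an orthonormal basis of $E$, and $c_v=\sum_jU_{jv}\epsilon_j$. In this basis, $c_v$ is simply column $v$ of $U$. For an initial segment $A$ of $\pi$ we have $E_A=\spn\{\epsilon_j:j\in A\}$.

\begin{lemma}\label{lem:formulas}
Let $a,b\in S$ be distinct, and regard $f^S_{ab}$ as a function of $U$ on $\cm_\cg$.
\begin{enumerate}
\item It is bilinear in the columns $a$ and $b$, and it does not depend on the other columns indexed by $S$.
\item Suppose that $y\in S\subseteq A=\{u:u\le_\pi y\}$. Then it does not depend on the rows outside $A$, and for $p\in\{y\}\cup\pa_\cg(y)$,
\[
U_{yy}\,\frac{\partial f^S_{ab}}{\partial U_{yp}}=M_{pa}f^S_{yb}+M_{pb}f^S_{ya},
\]
where $M=\Sigma_{A,S}(\Sigma_{S,S})^{-1}$ is the matrix of regression coefficients of $X_A$ on $X_S$.
\end{enumerate}
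\end{lemma}

\begin{proof}
The space $E_S$ is the orthogonal complement of $\{c_u:u\notin S\}$. In the basis $(\epsilon_j)$, the matrix of $P_S$ therefore depends only on the columns outside $S$, and (1) follows from \eqref{eq:f}.

For (2), put $K=(\Sigma_{A,A})^{-1}=U_{A,A}^TU_{A,A}$. Differentiating the two matrix inversions gives $d(\Sigma_{S,S})^{-1}=M^T(dK)M$. If $u^T$ is row $y$ of $U_{A,A}$, then $\partial K/\partial U_{yp}=e_pu^T+ue_p^T$. Since $y$ has no child in $A$, row $y$ of $K$ equals $U_{yy}u^T$. Thus $U_{yy}(u^TM)_b=(KM)_{yb}=f^S_{yb}$, and the formula follows.
\end{proof}

\section{The Defect of an Unfaithful Distribution}\label{sec:defect}

In this section we introduce our measure of unfaithfulness and state the main theorem. One cancellation among the parameters may produce many CI statements \cite{faithless}, so we count dimensions rather than statements.

\begin{definition}
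Let $R(\Sigma)$ be the semialgebraic set of matrices in $\pd_n$ that satisfy exactly the same CI statements as $\Sigma$. If $\cg$ fits $\Sigma$, then $R(\Sigma)\subseteq\cm_\cg$, and the \emph{defect} of $\Sigma$ in $\cg$ is
\[
\df(\Sigma,\cg)=\dim\cm_\cg-\dim R(\Sigma).
\]
\end{definition}

The unfaithful parameters lie in a proper algebraic subset, so the defect is zero exactly when $\Sigma$ is faithful to $\cg$. There are finitely many sets $R(\Sigma)$. Hence the matrices of defect greater than $k$ form a subset of $\cm_\cg$ of codimension greater than $k$. If $\cH$ also fits $\Sigma$, then
\begin{equation}\label{eq:defects}
\df(\Sigma,\cH)=\df(\Sigma,\cg)+|\cH|-|\cg|.
\end{equation}

\begin{example}\label{ex:star}
Let $\cg$ have the edges $1\to2\to3$ and $1\to3$, and the edges $s\to2$ for $n-3$ further nodes $s$. For each such $s$,
\[
\sigma_{s2}\sigma_{33}-\sigma_{s3}\sigma_{23}
=\lambda_{s2}\,\omega_s\bigl(\omega_3+\lambda_{13}(\lambda_{13}+\lambda_{12}\lambda_{23})\,\omega_1\bigr).
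\]
The last factor does not involve $s$. It vanishes on a hypersurface in $\cm_\cg$, almost every point of which has defect one. At these points $s\indep 2\mid 3$ for all $s$. A method that removes an edge whenever its endpoints are independent given some set, such as the SGS algorithm \cite{sgs}, loses at least $n-3$ of the $n$ edges.
\end{example}

Every unfaithful distribution has a fitting DAG from which $\cg$ cannot be reached as in Theorem~\ref{thm:meek}; compare \cite{lam}. Indeed, an extra statement $i\indep j\mid K$ is encoded by a DAG $\cH$ with one missing edge. This DAG fits, but $\cm_\cg\not\subseteq\cm_\cH$, and neither deletions nor covered reversals enlarge a model. We must therefore allow additions.

\begin{definition}
A \emph{$\Sigma$-path} is a sequence of DAGs that all fit $\Sigma$, each obtained from the previous one by reversing a covered edge, deleting an edge or adding an edge.
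\end{definition}

\begin{problem}\label{prob}
Suppose that $\cg$ and $\cH$ fit $\Sigma$. Is there a $\Sigma$-path from $\cH$ to $\cg$ whose additions and deletions are bounded in terms of the defects alone?
\end{problem}

Our main theorem gives a positive answer.

\begin{theorem}\label{thm:main}
Let $\cg$ and $\cH$ be DAGs that fit $\Sigma\in\pd_n$, with $k=\df(\Sigma,\cg)$ and $\ell=\df(\Sigma,\cH)$. Then there are a set $B$ of at most $5(k+\ell)$ nodes and a $\Sigma$-path from $\cH$ to $\cg$ such that
\begin{enumerate}
\item every added or deleted edge has both endpoints in $B$;
\item there are at most $\binom{|B|}{3}+k$ additions and at most $\binom{|B|}{3}+\ell$ deletions;
\item if $k=0$, there are no additions.
\end{enumerate}
\end{theorem}

Taking $\Sigma$ faithful to $\cg$ in part (3) gives Theorem~\ref{thm:meek}. The dependence on $\ell$ cannot be dropped, even if we only count additions. In Example~\ref{ex:star} we have $k=1$, while the minimal DAG for an order ending in $3,2,1$ has no edge between $2$ and any of the nodes $s$. For DAGs that are at least as sparse as $\cg$, however, \eqref{eq:defects} gives $\ell\le k$, and we obtain the following.

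\begin{corollary}\label{cor:sparse}
Let $\Sigma\in\cm_\cg$ have defect $k$, and let $\cH$ be a fitting DAG with $|\cH|\le|\cg|$, for instance a sparsest one. Then all but at most $10k$ nodes have the same neighbors in $\cg$ and $\cH$, so the two DAGs differ in at most $\binom{10k}{2}$ adjacencies. They are joined by a $\Sigma$-path with $O(k^3)$ additions and deletions.
\end{corollary}

\section{Regular Nodes}\label{sec:regular}

In this section we fix $\Sigma\in\cm_\cg\cap\cm_\cH$ and compare the two systems of structural equations node by node. For $x\in V$ let
\[
L^\cg_x=\spn\{\epsilon^\cg_j: j=x\text{ or }x\to j\text{ in }\cg\}.
\]
This is the space in which column $x$ of $U$ varies. It contains $c_x$ and is orthogonal to $E_{\pa_\cg(x)}$. Define $L^\cH_x$ in the same way, and put $L_x=L_x^\cg+L_x^\cH$.

\begin{definition}
The node $x$ is \emph{regular} at $\Sigma$ if
\[
L^\cg_x\subseteq L^\cH_x+E_{\pa_\cH(x)}\qquad\text{and}\qquad L^\cH_x\subseteq L^\cg_x+E_{\pa_\cg(x)}.
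\]
\end{definition}

\begin{lemma}\label{lem:count}
Let $r$ be the rank at $\Sigma$ of the Jacobian of the equations of $\cH$, restricted to $\cm_\cg$. Define $r'$ by exchanging the two DAGs. Then at most $2(r+r')$ nodes are irregular.
\end{lemma}

\begin{proof}
By symmetry, it suffices to show that the first inclusion fails for at most $2r$ nodes. Call an equation $f^S_{xb}$ of $\cH$ \emph{active} at its endpoint $x$ if its gradient with respect to column $x$ is nonzero at $\Sigma$. By \eqref{eq:f}, this means that $P_Sc_b$ is not orthogonal to $L^\cg_x$.

Suppose that no equation is active at $x$. Let $z\in L^\cg_x$ and $I=\{u:u\le_\tau x\}$, and let $b\neq x$ be nonadjacent to $x$ in $\cH$. If $b>_\tau x$, then $P_Sc_b$ is a nonzero multiple of $\epsilon^\cH_b$, so $z$ is orthogonal to $\epsilon_b^\cH$. It follows that $z-P_Iz\in L^\cH_x$. If $b<_\tau x$, then $S=I$ and $\langle P_Iz,c_b\rangle=0$. It follows that $P_Iz$ lies in $E_{\{x\}\cup\pa_\cH(x)}=\rr\epsilon^\cH_x+E_{\pa_\cH(x)}$. Thus the first inclusion holds at $x$.

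Now go through the equations in order of nonincreasing $S$. Select an equation if it is active at a node that is not an endpoint of an equation selected earlier. That node belongs to the set $S$ of every earlier equation. By Lemma~\ref{lem:formulas}(1), the equations selected earlier do not depend on its column, whereas the new one has a nonzero gradient in that column. The selected equations therefore have linearly independent differentials, and there are at most $r$ of them. Every node at which some equation is active is an endpoint of a selected equation.
\end{proof}

The point of regularity is that one subspace is adapted to both orders, and hence also to sets obtained by mixing them.

\begin{lemma}\label{lem:invariant}
Let $x$ be regular. Then there are orthogonal decompositions
\[
L_x=L^\cg_x\oplus Q^\cg_x=L^\cH_x\oplus Q^\cH_x,\qquad Q_x^\cg\subseteq E_{\pa_\cg(x)},\quad Q_x^\cH\subseteq E_{\pa_\cH(x)}.
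\]
If $A$ and $I$ are initial segments of $\pi$ and $\tau$, respectively, and both contain $x$, then $L_x$ is invariant under $P_A$, $P_I$ and $P_{A\cap I}$.
\end{lemma}

\begin{proof}
Since $L_x^\cg\subseteq L_x\subseteq L_x^\cg\oplus E_{\pa_\cg(x)}$, we may take $Q_x^\cg=L_x\cap E_{\pa_\cg(x)}$. The projection $P_A$ fixes $Q_x^\cg$ pointwise and sends each $\epsilon_j^\cg$ to itself or to zero, so it preserves $L_x$. The same argument applies to $\cH$ and $P_I$. Finally, $E_{A\cap I}=E_A\cap E_I$ is the eigenspace of the self-adjoint operator $P_A+P_I$ for the eigenvalue $2$. Hence $P_{A\cap I}$ is a polynomial in $P_A+P_I$.
\end{proof}

\begin{corollary}\label{cor:mixed}
Let $x<_\pi y$ with $x\notin\pa_\cg(y)$, and suppose that $x$ or $y$ is regular. Let $A=\{u:u\le_\pi y\}$, and let $I$ be an initial segment of $\tau$ containing $x$ and $y$. Then $f^{A\cap I}_{xy}=0$.
\end{corollary}

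\begin{proof}
If $x$ is regular, then $P_{A\cap I}c_x$ lies in $L_x\cap E_A=P_AL_x$. Because $y$ is not a child of $x$, this space is contained in $E_{A\setminus\{y\}}$, which is orthogonal to $c_y$. If $y$ is regular, then $P_{A\cap I}c_y$ lies in $P_AL_y\subseteq E_{\{y\}\cup\pa_\cg(y)}$, which is orthogonal to $c_x$.
\end{proof}

\section{Transformations Between Fitting DAGs}\label{sec:path}

In this section we prove Theorem~\ref{thm:main} and then examine how sharp it is. We first construct a path and identify its additions.

\begin{definition}\label{def:obstruction}
Let $y,v,w$ be distinct nodes with $v,w<_\pi y$ and $y,w<_\tau v$. Put
\[
S=\{u:u\le_\pi y\text{ and }u<_\tau v\},\qquad S'=S\cup\{v\}.
\]
The triple $(y,v,w)$ is an \emph{obstruction} if $f^{S'}_{yv}\neq0$ and exactly one of $f^S_{wy}$ and $f^{S'}_{wv}$ is zero at $\Sigma$.
\end{definition}

\begin{lemma}\label{lem:sort}
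There is a $\Sigma$-path from $\cH$ to $\cg$ whose additions consist of one edge, $w\to y$ or $w\to v$, for each obstruction $(y,v,w)$, and of the edges $p\to y$ of $\cg$ for which $U_{yp}=0$ at $\Sigma$.
\end{lemma}

\begin{proof}
We sort $\tau$ into $\pi$ by treating the nodes $y$ in decreasing $\pi$-order. When it is the turn of $y$, the current order lists $A=\{u:u\le_\pi y\}$ according to $\tau$, followed by the other nodes according to $\pi$. We move $y$ to the end of $A$ by swapping it successively with each $v\in A$ such that $v>_\tau y$.

The path visits the minimal DAGs of all these orders. It begins by deleting edges of $\cH$ to reach the minimal DAG for $\tau$. Consider a swap of $y$ and $v$. The nodes that precede both form the set $S\setminus\{y\}$, with $S$ as in Definition~\ref{def:obstruction}. For $w\in S\setminus\{y\}$, the edges $y\to v$, $w\to y$ and $w\to v$ are present exactly when $f^{S'}_{yv}$, $f^S_{wy}$ and $f^{S'}_{wv}$, respectively, are nonzero. If $y\to v$ is present, we make it covered by adding one edge for each obstruction $(y,v,w)$, and we reverse it. If it is absent, we do nothing. In both cases the resulting DAG fits $\Sigma$ and has the new order as a topological order. It therefore contains the new minimal DAG, which we reach by deletions.

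After the last swap we have the minimal DAG for $\pi$. This is $\cg$ without the edges whose coefficients vanish, and we add those edges.
\end{proof}

Each obstruction comes with a CI statement whose differential has a very restricted form.

\begin{lemma}\label{lem:covector}
Let $(y,v,w)$ be an obstruction. Then $f^{S'}_{wy}\ne0$. Let $\alpha$ be the differential at $\Sigma$, on $\cm_\cg$, of whichever of $f^S_{wy}$ and $f^{S'}_{wv}$ vanishes. Then $\alpha$ is zero on all rows after $y$ in the order $\pi$. For $p\in S'\cap(\{y\}\cup\pa_\cg(y))$, its entry at $U_{yp}$ is nonzero if and only if $p\in\{v,w\}$.
\end{lemma}

\begin{proof}
The Schur complement formula gives
\[
f^{S'}_{wy}=f^S_{wy}+f^{S'}_{wv}f^{S'}_{yv}/f^{S'}_{vv}.
\]
Exactly one of the two terms is nonzero, which proves the first claim. The statement about later rows is part of Lemma~\ref{lem:formulas}(2), and we use its formula for row $y$.

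If $f^{S'}_{wv}=0$, we apply it to $S'$. For $p\in S'$, the entry of $U_{yy}\alpha$ at $U_{yp}$ is then $\delta_{pw}f^{S'}_{yv}+\delta_{pv}f^{S'}_{yw}$, as required. If $f^S_{wy}=0$, we apply it to $S$, and the entry is $M_{pw}f^S_{yy}$. Here $f^S_{yy}>0$, $M_{pw}=\delta_{pw}$ for $p\in S$, and $M_{vw}=-f^{S'}_{wv}/f^{S'}_{vv}\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The semialgebraic set $R(\Sigma)$ contains a smooth manifold $Z$ of the same dimension \cite[Chapter 2]{bcr}. The theorem depends on $\Sigma$ only through its CI statements, so we may assume that $\Sigma\in Z$. Let $\mathcal A$ be the $k$-dimensional space of linear forms on the tangent space $T_\Sigma\cm_\cg$ that vanish on $T_\Sigma Z$. If $f^S_{ab}$ vanishes at $\Sigma$, then it vanishes on $Z$, and its differential belongs to $\mathcal A$. In particular $r\le k$ in Lemma~\ref{lem:count}, and likewise $r'\le\ell$. The set $D$ of irregular nodes thus has at most $2(k+\ell)$ elements.

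List the coordinates $U_{yp}$ by decreasing $\pi$-order of $y$ and, within each row, by increasing $\tau$-order of $p$. Call a coordinate a \emph{pivot} if it is the position of the first nonzero entry of some element of $\mathcal A$. By Gaussian elimination there are exactly $k$ pivots. Let $B_1$ consist of $D$ and of the following nodes for each pivot $U_{yw}$: the nodes $y$ and $w$, and the $\tau$-last node $v^*$ for which $(y,v^*,w)$ is an obstruction, if there is one. Then $|B_1\setminus D|\le3k$.

We claim that every obstruction $(y,v,w)$ lies in $B_1$. Let $\alpha\in\mathcal A$ be as in Lemma~\ref{lem:covector}. Since $f^{S'}_{vy}$ and $f^{S'}_{wy}$ are nonzero, Corollary~\ref{cor:mixed} shows that
\begin{equation}\label{eq:nonparent}
u\in\{v,w\}\setminus\pa_\cg(y)\quad\Longrightarrow\quad u,y\in D.
\end{equation}
Note also that within row $y$, the coordinates with $p\in S'$ come first.

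\emph{Case i): $w\notin\pa_\cg(y)$.} Then $w,y\in D$ by \eqref{eq:nonparent}. Either $v\in D$ as well, or $v\in\pa_\cg(y)$. In the latter case the first nonzero entry of $\alpha$ is at $U_{yv}$, so this coordinate is a pivot and $v\in B_1$.

\emph{Case ii): $w\in\pa_\cg(y)$.} Then the first nonzero entry of $\alpha$ is at $U_{yw}$, so $y,w\in B_1$. We are done if $v\notin\pa_\cg(y)$ or $v=v^*$. Otherwise $v<_\tau v^*$. Let $\alpha^*$ be the differential belonging to $(y,v^*,w)$. Among the coordinates $U_{yp}$ with $p\le_\tau v$, it is nonzero exactly at $U_{yw}$. Subtract from $\alpha$ the multiple of $\alpha^*$ that cancels this entry. The result lies in $\mathcal A$ and has its first nonzero entry at $U_{yv}$. Hence $v\in B_1$, and the claim follows.

If a coordinate $U_{yp}$ vanishes at $\Sigma$, then this is a CI statement, so $U_{yp}$ vanishes on $Z$ and is a pivot. Therefore all additions in Lemma~\ref{lem:sort} take place within $B_1$. An obstruction is determined by its set of nodes, because $y$ is the $\pi$-last and $v$ the $\tau$-last of the three. So there are at most $\binom{|B_1|}{3}+k$ additions. By \eqref{eq:defects}, the number of deletions is the number of additions plus $\ell-k$.

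To locate the deletions, exchange the roles of $\cg$ and $\cH$. This leaves $D$ unchanged and gives a set $B_2\supseteq D$, with $|B_2\setminus D|\le3\ell$, that contains all additions on a path from $\cg$ to $\cH$. In particular, $B_2$ contains every pair that is adjacent in $\cH$ but not in $\cg$. A pair that is deleted on our path from $\cH$ to $\cg$ is either of this kind or is also added at some point of that path. Hence $B=B_1\cup B_2$ satisfies (1) and (2), and $|B|\le5(k+\ell)$.

So far $\pi$ was an arbitrary topological order. For (3) we construct it from the end: if $A$ is the set of nodes not yet placed, we put last among them the $\tau$-last sink of the induced subgraph $\cg_A$. Let $k=0$, so that $\Sigma$ is faithful to $\cg$ and no edge coefficient vanishes. Suppose that $(y,v,w)$ is an obstruction, and let $A=\{u:u\le_\pi y\}$. The set $S$ contains every sink of $\cg_A$, so $A$ is the ancestral closure of both $S$ and $S'$. By the moralization criterion \cite[Proposition 3.25]{lauritzen}, for $T\in\{S,S'\}$ we have $f^T_{ab}\neq0$ exactly when the moral graph of $\cg_A$ has a path from $a$ to $b$ with no interior node in $T$. There are thus paths from $w$ to $y$ and from $v$ to $y$ with no interior node in $S'$. The first shows that $f^S_{wy}\ne0$. The neighbors of the sink $y$ are pairwise adjacent in the moral graph, so the two paths can be joined while bypassing $y$. This shows that $f^{S'}_{wv}\ne0$, a contradiction. Hence there are no additions.
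\end{proof}

One might expect each cancellation to account for a bounded number of wrong edges. The next proposition shows that this is false. The construction reverses time in a random walk with a random drift, which moves each external input to the neighboring node.

\begin{proposition}\label{prop:sharp}
For every $r\ge2$ there are DAGs $\cg$ and $\cH$ with $|\cg|=|\cH|$ and a matrix $\Sigma\in\cm_\cg\cap\cm_\cH$ of defect at most $8r+9$ in both, such that at least $r^2$ adjacencies of each DAG are absent from the other.
\end{proposition}

\begin{proof}
Put $m=2r+1$ and $b=r+1$. The nodes are $0,\dots,m$, $h$, $h'$ and $s_1,\dots,s_r$. Let $\cg$ consist of the path $0\to1\to\dots\to m\to h'$, an edge from $h$ to every node of this path, and the edges $s_a\to i$ for all $a$ and all $i\in\{2,4,\dots,2r\}$. Let $\cH$ be its image under $i\mapsto m-i$ and $h\leftrightarrow h'$. In $\cH$ the children of $s_a$ are $1,3,\dots,2r-1$, which gives the claim on adjacencies. Both models have dimension $r^2+7r+9$.

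Choose numbers $\beta_{ia}$ that vanish unless $i\in\{2,4,\dots,2r\}$ and that satisfy $\sum_i\beta_{ia}=0$ for every $a$. For $1\le i\le m$ put $d_i=x_i-x_{i-1}-\sum_a\beta_{ia}x_{s_a}$, so that $\sum_id_i=x_m-x_0$. Define $\Sigma$ by
\[
x^T\Sigma^{-1}x=\sum_ax_{s_a}^2+x_h^2+(x_0+bx_h)^2+\sum_{i=1}^m(d_i-x_h)^2+\bigl(x_m+x_h+(b+1)x_{h'}\bigr)^2.
\]
The squared linear forms are the rows of a matrix $U$ for $\cg$, so $\Sigma\in\cm_\cg$. Using $(b+1)^2=b^2+m+2$, the right-hand side expands to
\[
\sum_ax_{s_a}^2+\sum_id_i^2+x_0^2+x_m^2+2(b+1)(x_0x_h+x_mx_{h'}+x_hx_{h'})+(b+1)^2(x_h^2+x_{h'}^2).
\]
The same expression results from expanding
\[
\sum_ax_{s_a}^2+x_{h'}^2+(x_m+bx_{h'})^2+\sum_{i=1}^m(-d_i-x_{h'})^2+\bigl(x_0+x_{h'}+(b+1)x_h\bigr)^2.
\]
These forms are the rows of a matrix $U$ for $\cH$, with $-d_i-x_{h'}$ as the row of node $i-1$. Hence $\Sigma\in\cm_\cH$. As $\beta$ varies we obtain a family of dimension $r(r-1)$, and one of the finitely many sets $R(\Sigma)$ meets it in full dimension. For a matrix in that intersection the defect is at most $r^2+7r+9-r(r-1)=8r+9$.
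\end{proof}

Thus the bounds on nodes and on adjacencies in Corollary~\ref{cor:sparse} are optimal up to constant factors. For the number of additions and deletions, a gap between $k^2$ and $k^3$ remains.

\section{Near Violations of Faithfulness}\label{sec:near}

With finitely many samples, a DAG $\cH$ competes with the true DAG as soon as $\cm_\cH$ passes close to the true covariance matrix. In this section we show that this is rare when the two DAGs have very different adjacencies. Let $d(\cg,\cH)$ be the number of nodes whose sets of neighbors in $\cg$ and $\cH$ differ. Distances between matrices are Euclidean, and volume on a model is Lebesgue measure in the coordinates $U$. The DAGs are fixed, and implicit constants may depend on them.

\begin{theorem}\label{thm:tube}
Let $\Theta\subset\cm_\cg$ be compact, and put $d=d(\cg,\cH)$ and $e=|\cH|-|\cg|$. For every $a<d/8-e/2$, the set of points of $\Theta$ within distance $\delta$ of $\cm_\cH$ has volume $O(\delta^a)$ as $\delta\to0$.
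\end{theorem}

\begin{proof}
Fix $\Sigma\in\cm_\cg\cap\cm_\cH$. Let $\kappa$ be the supremum of all $a$ such that, in some neighborhood of $\Sigma$ in $\cm_\cg$, the points within $\delta$ of $\cm_\cH$ have volume $O(\delta^a)$. Define $\kappa'$ by exchanging the DAGs. We will prove that
\begin{equation}\label{eq:kappa}
\kappa'\le\kappa+e\qquad\text{and}\qquad d\le4(\kappa+\kappa').
\end{equation}
Then $\kappa\ge d/8-e/2$. The theorem follows, since finitely many such neighborhoods cover $\Theta\cap\cm_\cH$ and the rest of $\Theta$ has positive distance from $\cm_\cH$.

For the first inequality, let $a<\kappa'$. Among the points of $\cm_\cg$ near $\Sigma$ that are within $\delta$ of $\cm_\cH$, choose a maximal $5\delta$-separated set. Move each chosen point by at most $\delta$ into $\cm_\cH$. The $\delta$-balls in $\cm_\cH$ around the resulting points are disjoint and lie within $2\delta$ of $\cm_\cg$, so there are $O(\delta^{a-\dim\cm_\cH})$ of them. By maximality, the $5\delta$-balls in $\cm_\cg$ around the chosen points cover the set of interest. Their total volume is $O(\delta^{a-e})$, so $\kappa\ge a-e$.

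We turn to the second inequality. Near $\Sigma$, the equations of $\cH$ are $O(\delta)$ at all points within $\delta$ of $\cm_\cH$. With $r$ as in Lemma~\ref{lem:count}, some $r$ of them are part of a local coordinate system on $\cm_\cg$. Hence $r\le\kappa$, and likewise $r'\le\kappa'$. At most $2(\kappa+\kappa')$ nodes are therefore irregular at $\Sigma$.

Next we show that if $x$ is regular and $x\to j$ in $\cg$, then $x$ and $j$ are adjacent in $\cH$. Let $\gamma$ be the coefficient of $X_j$ in the orthogonal projection of $X_j$ onto $L_x$. Since $U$ is triangular,
\[
\langle X_j,\epsilon_i\rangle\langle\epsilon_i,c_j\rangle=(U^{-1})_{ji}U_{ij}=\delta_{ij}.
\]
Moreover $Q^\cg_x$ is orthogonal to $c_j$, so the first decomposition in Lemma~\ref{lem:invariant} gives $\gamma=1$. If $j$ were neither a child nor a parent of $x$ in $\cH$, the second decomposition would give $\gamma=0$.

Let $Y$ be the set of regular nodes $v$ having a parent $w(v)$ in $\cg$ that is not adjacent to $v$ in $\cH$. Define $Y'$ by exchanging the DAGs. By the previous paragraph, every node counted by $d$ is irregular or belongs to $Y\cup Y'$, and each $w(v)$ is irregular. By symmetry, \eqref{eq:kappa} follows once we show that $|Y|\le2\kappa$.

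For $v\in Y$, let $f_v=\langle P_{S_v}c_v,c_{w(v)}\rangle$ be the equation of $\cH$ with endpoints $v$ and $w(v)$. At $\Sigma$, the compression of $P_{S_v}$ to $L^\cg_v$ is self-adjoint with kernel $L_v^\cg\cap\ker P_{S_v}$. A vector in this kernel is orthogonal to $X_v$. It is then also orthogonal to $\epsilon_v$, since the projection of $X_v$ onto $L_v^\cg$ is a nonzero multiple of $\epsilon_v$. So $\epsilon_v$ is in the range of the compression. As $P_{S_v}$ preserves $L_v=L_v^\cg\oplus Q_v^\cg$, we obtain a vector $z_v\in L^\cg_v$ with
\begin{equation}\label{eq:z}
P_{S_v}z_v\in\epsilon_v+E_{\pa_\cg(v)}.
\end{equation}
Keep the coordinates of $z_v$ in the basis $(\epsilon_j)$ fixed as $U$ varies. Then $g_v=\langle P_{S_v}z_v,c_{w(v)}\rangle$ is the derivative of $f_v$ when column $v$ moves in the direction $z_v$.

The function $g_v$ depends only on column $w(v)$ and on the columns outside $S_v$. For $u\in Y$, the derivative $\partial g_v/\partial U_{u,w(u)}$ thus vanishes if $w(u)<_\tau w(v)$. If $w(u)=w(v)$, it equals $\langle P_{S_v}z_v,\epsilon_u\rangle$. By \eqref{eq:z}, its value at $\Sigma$ is then $1$ for $u=v$ and $0$ for $u>_\pi v$. These derivatives form an invertible matrix, so the $g_v$ are part of a local coordinate system. Consequently, with $g=\prod_{v\in Y}g_v$, the function $|g|^{-\theta}$ is integrable near $\Sigma$ for $0<\theta<1$. The set $\{|g|\le\eta\}$ therefore has volume $O(\eta^\theta)$ there.

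Now choose linear coordinates in each column $v\in Y$ such that one of them, $t_v$, runs along $z_v$. Fix all coordinates except the $t_v$. Since $w(v)\notin Y$, Lemma~\ref{lem:formulas}(1) shows that $f_v$ is affine in $t_v$ with slope $g_v$, and that both of its coefficients depend only on the $t_u$ with $u>_\tau v$. The map $(t_v)\mapsto(f_v)$ is thus injective on $\{g\ne0\}$ and has Jacobian determinant $g$. By a change of variables and Fubini's theorem, the points near $\Sigma$ with $|g|>\eta$ and $f_v=O(\delta)$ for all $v$ have volume $O(\delta^{|Y|}/\eta)$. Taking $\eta=\delta^{|Y|/2}$ and letting $\theta\to1$ gives $\kappa\ge|Y|/2$.
\end{proof}

We now apply this to model selection. Let $\widehat\Sigma$ be the matrix of empirical second moments of $N\ge n$ independent draws from $\mathcal N(0,\Sigma)$. Put $\psi(\mu)=\mu-1-\log\mu$. The deviance of a matrix $\Sigma'$ is $\Delta(\Sigma')=N\sum_i\psi(\mu_i)$, where the $\mu_i$ are the eigenvalues of $(\Sigma')^{-1}\widehat\Sigma$. A DAG is \emph{BIC-optimal} if it minimizes $\min_{\Sigma'\in\cm_\cH}\Delta(\Sigma')+|\cH|\log N$ over all DAGs $\cH$.

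\begin{theorem}\label{thm:bic}
Fix a DAG $\cg$ and draw $\Sigma$ from a prior on $\cm_\cg$ with compact support and bounded density. For every $d\ge1$, the probability over $\Sigma$ and the sample that some BIC-optimal DAG $\cH$ has $d(\cg,\cH)\ge d$ is at most $N^{-d/16+o(1)}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
It suffices to treat one DAG $\cH$ with $d(\cg,\cH)\geq d$. Put $e=|\cH|-|\cg|$ and $W=\Delta(\Sigma)$. By Lemma~\ref{lem:tail}, $W$ is independent of $\Sigma$, and we may discard the event $W>(d/8)\log N$. If $\cH$ is optimal, then $\Delta(\Sigma')+e\log N\le W$ for some $\Sigma'\in\cm_\cH$. This has two consequences. First, $W\ge e\log N$, which has probability at most $N^{-\max(e,0)/2+o(1)}$. Second, both $\Sigma$ and $\Sigma'$ have deviance $O(\log N)$, so $\Sigma$ is within $O(\sqrt{(\log N)/N})$ of $\cm_\cH$. By Theorem~\ref{thm:tube}, this has probability at most $N^{-d/16+e/4+o(1)}$. The first event concerns only $W$ and the second only $\Sigma$, so the probabilities multiply. The claim follows from $e/4\le\max(e,0)/2$.
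\end{proof}

A set of $m$ wrong adjacencies involves at least $\sqrt{2m}$ nodes. Under the same assumptions, the probability of $m$ or more wrong adjacencies is therefore at most $N^{-\sqrt{2m}/16+o(1)}$. In the worst case, no estimator achieves an exponent of larger order than $\sqrt m$.

\begin{proposition}
Let $\cg$ and $\cH$ be the DAGs constructed in Proposition~\ref{prop:sharp}. There are priors on $\cm_\cg$ and $\cm_\cH$ with compact support and bounded density, and a constant $c>0$, with the following property. For every $N$ and every estimator, under at least one of the two priors the estimate has $r^2$ or more wrong adjacencies with probability at least $cN^{-(8r+9)/2}$.
\end{proposition}

\begin{proof}
The family in Proposition~\ref{prop:sharp} is an affine subspace of codimension $8r+9$ in the coordinates of either model, parameterized affinely by $\beta$. Choose an affine bijection $\Phi$ between the two coordinate spaces that matches these parameterizations. Take the uniform priors on a small closed ball around a point of the family and on its image under $\Phi$. If $U$ is within $c_0N^{-1/2}$ of the family, then the covariance matrices given by $U$ and $\Phi(U)$ differ by $O(c_0N^{-1/2})$. The laws of the two samples then have Kullback--Leibler divergence $O(c_0^2)$, and hence total variation distance at most $1/2$ for small $c_0$. Every DAG differs from $\cg$ or from $\cH$ in at least $r^2$ adjacencies, so for such $U$ the two error probabilities sum to at least $1/2$. These $U$ have prior mass of order $N^{-(8r+9)/2}$.
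\end{proof}

\section{Discussion}

A violation of faithfulness can spread to arbitrarily many independence statements, but its effect on the sparse Gaussian DAG models that fit the distribution is confined to few nodes. Covered reversals stay within a Markov equivalence class, so each addition or deletion on a $\Sigma$-path is one step in the search space of greedy equivalence search. Under defect $k$, a fitting class with $e\ge0$ excess edges is thus within $O((k+e)^3)$ steps of the true class. This is a statement about the search space. Our construction uses a topological order of the true DAG, and it does not provide an efficient way of finding that DAG.

Several questions remain open. We do not know whether $O((k+\ell)^2)$ additions and deletions always suffice. For near violations we have bounded the changes in adjacencies, but not the length of a connecting path. It would also be interesting to know whether Theorem~\ref{thm:main} has analogues for discrete variables or for ancestral graphs.

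\appendix

\section{A tail bound for the deviance}

\begin{lemma}\label{lem:tail}
The law of $W=\Delta(\Sigma)$ does not depend on the true covariance matrix $\Sigma$. For fixed $n$ and $t\ge0$, we have $\Pr(W\ge t\log N)\le N^{-t/2+o(1)}$.
\end{lemma}

\begin{proof}
A linear change of variables reduces to the case in which $\Sigma$ is the identity. By Bartlett's decomposition \cite[Theorem 3.2.14]{muirhead}, $N\widehat\Sigma=TT^T$, where $T$ is lower triangular with independent entries, $T_{ij}$ is standard normal for $i>j$, and $T_{ii}^2\sim\chi^2_{N-i+1}$. Hence
\[
W=\sum_{i>j}T_{ij}^2+\sum_iN\psi(T_{ii}^2/N).
\]
For $0<s<1/2$, $\nu=N-i+1$ and large $N$, a gamma integral gives
\[
\mathbb E\exp\bigl(sN\psi(T_{ii}^2/N)\bigr)
=\Bigl(\frac{N}{2\mathrm e}\Bigr)^{sN}(1-2s)^{sN-\nu/2}\,\frac{\Gamma(\nu/2-sN)}{\Gamma(\nu/2)} .
\]
By Stirling's formula this tends to $(1-2s)^{-1/2}$. Thus $\mathbb E\exp(sW)$ stays bounded as $N\to\infty$, and Markov's inequality gives $\Pr(W\ge t\log N)=O(N^{-st})$ for every such $s$.
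\end{proof}

\end{document}
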